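\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\bump}{bump}
\DeclareMathOperator{\capp}{cap}

\title{\textbf{How Small Must the Loss Be for Gradient Descent\\ to Find Interpolating ReLU Networks?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a two-layer network with smoothed ReLUs, gradient descent is known to take the logistic loss on $n$ examples to zero once that loss is below $n^{-C}$, for an absolute constant $C$. We show that this is false for the ReLU itself, and we find the correct threshold. If the inputs have dimension $d$, $n$ is at least a fixed power of $d$, and the width and initial norm are polynomial in $n$, then the threshold is $n^{-\Theta(d)}$. Below it, the loss converges to zero on every training set. Above it, there is a training set, and an open set of initial weights for a network with twelve hidden units, from which the loss rises from $n^{-cd}$ to at least $(\log 2)/n$ and stays there forever. Gradient flow converges from the same initial weights.
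\end{abstract}

\section{Introduction}

The logistic loss of a network can approach zero only if the weights go to infinity. To prove that a network of fixed size reaches zero loss, one must therefore follow training far from its initialization. The usual argument has two phases. First, properties of the data and of the random initialization make the loss small. Then a general theorem shows that a small loss keeps falling.

Chatterji, Long and Bartlett \cite{CLB21a} proved such a theorem for two-layer networks with fixed output weights and Huberized ReLUs, that is, ReLUs with a quadratically rounded corner. An initial loss below $n^{-C}$ suffices, whatever the width, the dimension and the positions of the $n$ examples. They asked whether their results extend to the ReLU, and they reported experiments in which the two activations behave alike. Gradient flow also suggests a positive answer: on a ReLU network it reaches zero loss from any loss below $(\log 2)/n$ \cite{LL20}.

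In this paper, we show that their small-loss theorem does not extend to the ReLU, and we determine what replaces it. The exponent $C$ must grow linearly with the input dimension $d$, and linear growth is enough.

Our first result is the positive half. For a ReLU network with $2p$ hidden units and initial norm at most $R$, gradient descent converges to zero loss if the initial loss is at most $(npR)^{-O(d)}$. Nothing is assumed about how well the examples are separated or conditioned.

Our second result shows that the exponent is optimal up to a constant factor. We construct a training set and initial weights of norm at most $n$ whose loss is at most $n^{-cd}$. Gradient descent then moves uphill until some example is no longer classified correctly, and it never recovers. This happens for constant step-sizes, even ones as small as $n^{-cd}$, and for the schedule of \cite{CLB21a}.

The idea behind the first result is to replace descent over one step, which fails at a kink, by descent over a window of many steps. A kink crossed during a window does little harm if the corresponding pre-activation ends the window close to where it began. We classify each iterate by the sets of kinks that lie near it at $O(d)$ different scales. A determinant argument shows that, at many of these scales, a return to the same class closes a harmless window. There are only $n^{O(d)}$ classes, so nearly all iterates are followed by such a return.

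For the second result, we build a motor out of discretization error. Two coordinates form a \emph{rotor} whose radius is comparable to the length of one gradient step. At every step the rotor jumps over a barrier, turns by a quarter of a circle, and exerts a torque on a larger \emph{wheel}. That wheel turns a still larger one, and so on. Each wheel uses two more coordinates and multiplies the scale by $n^{\Omega(1)}$. A maximum principle shows that the force passes through the whole train almost without loss, so the last wheel can push the weights uphill. As the loss grows, the steps grow too. We let all the radii grow with them, and we disconnect wheels that become too large.

The closest earlier convergence theorems for gradient descent from a small loss all assume a smooth activation \cite{LL20,CLB21a,CLB21b,CWM24}. For the ReLU, Schechtman and Schreuder \cite{SS25} characterized the limiting directions of gradient descent, assuming that the normalized margin stays bounded away from zero. They noted that nothing is known to guarantee this stability, and our second result shows that it can fail. Lai and Song \cite{LS25} and Chzhen and Schechtman \cite{CS26} proved descent inequalities with error terms for the subgradient method on semialgebraic functions. Their constants depend on a stratification of the objective, and hence on the data. Those in our Lemma~\ref{l:descent} do not.

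Section~\ref{s:main} describes the setting and states the results. Theorem~\ref{t:upper} is proved in Section~\ref{s:upper} and Theorem~\ref{t:lower} in Section~\ref{s:lower}. Section~\ref{s:related} covers further related work, and Section~\ref{s:discussion} discusses what remains open.

\section{Preliminaries and Main Results}\label{s:main}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $[k]$ for $\{1,\dots,k\}$. We identify $\CC$ with $\R^2$ and write $\ii$ for the imaginary unit. The derivative of $|z|$ is taken to be $\sgn(z)$, with $\sgn(0)=0$. The constants $C_1,C_2,c_0$ and those hidden by $O(\cdot)$ are absolute.

\subsection{The Setting}
Our model is that of \cite{CLB21a}, with the activation replaced by $\phi(z):=\max\{z,0\}$. The network computes
\[
f_\theta(x)=\sum_{i=1}^{2p}u_i\,\phi(v_i\cdot x+b_i),
\]
where $u_i=1$ for $i\le p$ and $u_i=-1$ for $i>p$. The trained parameters are $\theta=(v_i,b_i)_{i\in[2p]}$. The \emph{margin} of an example $(x_s,y_s)\in\Sph^{d-1}\times\{-1,1\}$ is $y_sf_\theta(x_s)$, and the loss on $n$ examples is
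\[
L(\theta):=\frac1n\sum_{s=1}^n\ell\big(y_sf_\theta(x_s)\big),\qquad \ell(m):=\log(1+e^{-m}).
\]
We write $g(m):=-\ell'(m)=1/(1+e^m)$. Gradients are computed by the chain rule, with any fixed value of $\phi'(0)\in[0,1]$. Writing $L_t:=L(\theta^{(t)})$, gradient descent is
\begin{equation}\label{e:gd}
\theta^{(t+1)}:=\theta^{(t)}-\alpha_t\nabla L(\theta^{(t)}),\qquad \alpha_t:=Q\log^\nu(1/L_t),
\end{equation}
where $Q>0$ and $\nu\in\{0,2\}$. The case $\nu=0$ is a constant step-size, and $\nu=2$ is the schedule of \cite{CLB21a}.

\subsection{A General Bound}

\begin{theorem}\label{t:upper}
There is an absolute constant $C_1$ such that the following holds for all $n,p,d\ge1$, all $R\ge2$, and every training set of $n$ examples in $\Sph^{d-1}\times\{-1,1\}$. If
\[
\|\theta^{(1)}\|\le R,\qquad L_1\le\frac1{25n},\qquad QL_1\le(npR)^{-C_1\min\{n,d\}},
\]
then every iterate of \eqref{e:gd} classifies every example correctly and, for all $t\ge2$,
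\[
L_t\le\frac{2R^2\log^{2-\nu}(1/L_t)}{Q\,(t-1)}.
\]
In particular, $L_t\to0$.
\end{theorem}

For $\nu=2$ this is the $1/t$ rate known for the Huberized ReLU. The exponent in the hypothesis does not depend on the width.

\subsection{A Matching Counterexample}

\begin{theorem}\label{t:lower}
There are absolute constants $C_2,c_0>0$ such that the following holds. Let $d\ge C_2$, $n\ge d^{C_2}$, $p\ge6$, $\nu\in\{0,2\}$ and $n^{-c_0d}\le Q\le1$. There is a training set of at most $n$ examples in $\Sph^{d-1}\times\{-1,1\}$, and a nonempty open set of initial parameters, such that for every $\theta^{(1)}$ in this set:
\begin{enumerate}[(a)]
\item $\|\theta^{(1)}\|\le n$ and $L_1\le n^{-c_0d}$;
\item for all large enough $t$, some example has $y_sf_{\theta^{(t)}}(x_s)\le0$, and so $L_t\ge(\log2)/n$.
\end{enumerate}
\end{theorem}

The failure needs both discrete time and the sharp corner of the ReLU. From the same initial parameters, gradient flow reaches zero loss \cite{LL20}. So does gradient descent with the Huberized ReLU and the step-sizes of \cite{CLB21a}, because that change of activation moves each output by at most $1$.

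Together, the theorems locate the threshold.

\begin{corollary}
Let $d$ be large enough, $n\ge d^{C_2}$, $6\le p\le n$, $\nu\in\{0,2\}$ and $1/n\le Q\le1$. Let $L^\star$ be the supremum of the numbers $\eps$ with the following property: on every training set of at most $n$ examples, $\|\theta^{(1)}\|\le n$ and $L_1\le\eps$ imply $L_t\to0$. Then
\[
n^{-3C_1d}\le L^\star\le n^{-c_0d}.
\]
\end{corollary}

Taking $d=\lfloor n^{1/C_2}\rfloor$ shows that a threshold depending on $n$ alone, as in \cite{CLB21a}, could be no larger than $\exp(-n^{\Omega(1)})$.

\section{Proof of Theorem~\ref{t:upper}}\label{s:upper}

We divide training into epochs so short that the weights $g(y_sf_\theta(x_s))$ of the examples barely change. Within an epoch, each hidden unit runs the subgradient method, with small errors, on its own piecewise linear function. The main work is a descent inequality for that method.

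\subsection{Reduction to the Zero-Bias Case}
As in \cite[Appendix A]{CLB21a}, replace $x_s$ by $(x_s,1)/\sqrt2$, $(v_i,b_i)$ by $\sqrt2(v_i,b_i)$, $R$ by $\sqrt2R$, and $Q$ by $2Q$. This preserves all pre-activations at all times, and it preserves $R^2/Q$. We may therefore assume that there are no biases and that the inputs are unit vectors spanning a space of dimension $k\le\min\{n,d+1\}$. It suffices to prove the theorem when $QL_1\le(npR)^{-Ck}$ for a large absolute constant $C$.

\subsection{Additional Definitions}
Let $V^{(t)}$ be the matrix with rows $v_i^{(t)}$, and put
\[
R_t:=\|V^{(t)}\|,\qquad M_t:=\log\frac1{nL_t},\qquad \eta_t:=\alpha_tL_t.
\]
We have $0\le\ell''\le g\le\ell$, and both $\log\ell$ and $\log g$ are $1$-Lipschitz. Hence each row moves by at most $\eta_t$ in step $t$. If each row moves by at most $\tau$, then each margin changes by at most $2p\tau$, and the values of $\ell$, $g$ and $L$ change by a factor of at most $e^{2p\tau}$.

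\subsection{Technical Tools}

\begin{lemma}\label{l:descent}
Let $x_1,\dots,x_n$ be unit vectors spanning a space of dimension $k$, and let $\sum_s|c_s|\le1$. Put
\[
F(v):=\sum_sc_s\phi(v\cdot x_s),\qquad G(v):=\sum_sc_s\phi'(v\cdot x_s)x_s .
\]
Let $N\ge16n$ be an integer and $\eps:=n/N$. Suppose that $v_{t+1}=v_t-\eta_t(G(v_t)+e_t)$ for $0\le t<T$, where $\|e_t\|\le\eps$. If $\tau:=\sum_{t<T}\eta_t$ and $0<\eta_t\le\tau N^{-30k}$ for all $t$, then
\[
F(v_T)-F(v_0)\le-\frac{\|v_T-v_0\|^2}{\tau}+9\eps\tau .
\]
\end{lemma}

\begin{proof}
Let $\tau_t:=\sum_{j<t}\eta_j$. A \emph{window} $[t,t']$, with $t<t'\le T$, has length $r:=\tau_{t'}-\tau_t$ and displacement $\Delta:=v_{t'}-v_t$. Note that $\|\Delta\|\le2r$. Call the window \emph{good} if, for every $s$, either $v_j\cdot x_s$ has the same nonzero sign for all $j\in[t,t']$, or $|\Delta\cdot x_s|\le\eps r$. Call an index $t<T$ \emph{bad} if no good window starts at $t$.

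\emph{Step 1: it suffices to show that $\sum_{t\text{ bad}}\eta_t\le\eps\tau$.}
Consider a good window, and let a bar denote the $\eta$-weighted average over its steps. For each $s$, both $\overline{\phi'(v\cdot x_s)}$ and the slope of the chord of $\phi$ from $v_t\cdot x_s$ to $v_{t'}\cdot x_s$ lie in $[0,1]$. They are equal if the sign does not change. Thus $|F(v_{t'})-F(v_t)-\bar G\cdot\Delta|\le\eps r$. Since $\bar G=-\Delta/r-\bar e$,
\[
F(v_{t'})-F(v_t)\le-\|\Delta\|^2/r+3\eps r .
\]
Because $F$ is $1$-Lipschitz, every window satisfies the same inequality with $6r$ in place of $3\eps r$. Now partition $[0,T]$ from left to right, taking a good window when one starts at the current index and a single step otherwise. Sum the inequalities, and use $\sum\|\Delta\|^2/r\ge\|\sum\Delta\|^2/\sum r$. The error terms add up to at most $3\eps\tau+6\sum_{t\text{ bad}}\eta_t$.

\emph{Step 2: there are few types.}
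For $0\le j\le6k$, let $\rho_j:=\tau N^{-5j}$ and $S_j(v):=\{s:|v\cdot x_s|\le2\rho_j\}$. The \emph{type} of $v$ is $(S_0(v),\dots,S_{6k}(v))$. It is determined by membership in $2n(6k+1)\le14n^2$ halfspaces of a $k$-dimensional space. By the standard count of cells in an arrangement, there are at most $(14n^2+1)^k\le N^{2k}$ types.

\emph{Step 3: returning to a type closes a good window.}
Fix a type. On the span of the inputs, define
\[
A_j:=N^{-6}I+\sum_{s\in S_j}x_sx_s^\top .
\]
Then $A_j\succeq A_{j+1}$ and $\det A_0/\det A_{6k}\le(1+nN^6)^k\le N^{7k}$. Call $j<6k$ \emph{stable} if $\det A_j\le N^2\det A_{j+1}$. At most $3.5k$ indices are unstable, so at least $2k$ are stable. If $j$ is stable, the eigenvalues of $A_{j+1}^{-1}A_j$ are at least $1$ and have product at most $N^2$. Hence $A_j\preceq N^2A_{j+1}$.

Suppose that $v_t$ and $v_{t'}$ both have this type, that $j$ is stable, and that $\rho_j/(2N^2)\le r\le\rho_j$. We claim that $[t,t']$ is good. If $s\notin S_j$, then $|v_t\cdot x_s|>2r$, so the sign does not change. For $s'\in S_{j+1}$ we have $|\Delta\cdot x_{s'}|\le4\rho_{j+1}\le8rN^{-3}$. So, for $s\in S_j$, with $\Delta$ projected onto the span,
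\[
(\Delta\cdot x_s)^2\le\Delta^\top A_j\Delta\le N^2\Delta^\top A_{j+1}\Delta\le N^{-4}(4+64n)r^2\le\eps^2r^2 .
\]

\emph{Step 4: bad indices are rare.}
Give each bad index $t$ of the fixed type a mass $\eta_t$, placed at $\tau_t$. Let $\mu_j$ be the largest mass in a closed interval of length $\rho_j$. Since $\eta_t\le\rho_{6k}$, we have $\mu_{6k}\le2\rho_{6k}$. Always $\mu_j\le N^5\mu_{j+1}$. If $j$ is stable, Step~3 shows that the mass in an interval of length $\rho_j$ lies in a subinterval of length $\rho_j/N^2$, so $\mu_j\le N^3\mu_{j+1}$. Therefore $\mu_0\le2\tau N^{-4k}$. Summing over types gives $\sum_{t\text{ bad}}\eta_t\le2\tau N^{-2k}\le\eps\tau$.
\end{proof}

We also use the alignment between the weights and the negative gradient, which comes from \cite{LL20} and is central in \cite{CLB21a}.

\begin{lemma}\label{l:norm}
If $M_t\ge2$, then all margins at time $t$ are positive, $M_t\le2\sqrt p\,R_t$, and
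\[
R_{t+1}\ge R_t+\frac{5\eta_tM_t}{6R_t}.
\]
\end{lemma}

\begin{proof}
Let $m_s$ be the margins and $z:=e^{-M_t}\le0.136$, so that $\ell(m_s)\le z$. Then $m_s\ge-\log(e^z-1)\ge M_t-z\ge0.93M_t$. Since $m_s\le\sqrt{2p}\,R_t$, the first two claims follow. Also $g(m_s)=1-e^{-\ell(m_s)}\ge0.93\,\ell(m_s)$. By homogeneity of $\phi$,
\[
-\nabla L(V^{(t)})\cdot V^{(t)}=\frac1n\sum_sg(m_s)m_s\ge\frac56L_tM_t .
\]
Finally, $R_{t+1}\ge V^{(t+1)}\cdot V^{(t)}/R_t$.
\end{proof}

\subsection{The Proof}
Let $\Psi_t:=\log^{2-\nu}(1/L_t)/(QL_t)=\log^2(1/L_t)/\eta_t$. We prove by induction that the following hold at the start $a$ of every epoch:
\begin{enumerate}[({I}1)]
\item $M_a\ge M_1$;
\item $R_a\le RM_a^2/9$;
\item $\Psi_a\ge(a-1)/R^2$.
\end{enumerate}
The invariant (I2) is adapted from \cite{CLB21a}. All three parts hold at $a=1$, since $M_1\ge\log25>3$. Assume that they hold at $a$, and set
\[
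M:=M_a,\qquad\gamma:=\frac M{R_a}\ge\frac9{RM},\qquad N:=\lceil10npR^2M^2\rceil,\qquad\eps:=\frac nN .
\]
Then $\eps\le1/(360p)$ and $19p\eps\le\gamma^2/40$. The epoch ends at the first $b$ for which $\tau:=\sum_{a\le t<b}\eta_t\ge\eps/(20p)$.

\emph{The steps are small enough.}
For $a\le t<b$, $L_t$ is within a factor $e^{\eps/10}$ of $L_a$. Hence $\eta_t\ge\eta_a/2$, so $b$ is finite. Also
\[
\eta_t\le2QL_1e^{-(M-M_1)}(M+\log n)^2\le QL_1e^{-(M-M_1)}N^2 .
\]
For $M\ge M_1$ we have $M^{68k}e^{-(M-M_1)}\le\max\{M_1,68k\}^{68k}$. Since $M_1\le2\sqrt pR$ and $k\le n$, it follows that $N^{34k}e^{-(M-M_1)}\le(npR)^{Ck}$ for an absolute constant $C$. Thus
\[
\eta_t\le N^{-32k}\le\frac{\eps}{20p}N^{-30k}.
\]
In particular $\eta_t\le\tau N^{-30k}$ and $\tau\le\eps/(10p)$.

\emph{The loss decreases.}
Let $m_s$ be the margins at time $a$. Apply Lemma~\ref{l:descent} to unit $i$ with $c_s=-y_su_ig(m_s)/(nL_a)$. During the epoch the true coefficients are within a factor $e^{4p\tau}$ of these, so $\|e_t\|\le e^{4p\tau}-1\le\eps$. Let $\Delta m_s$ be the change in margin $s$ over the epoch. Summing over the $2p$ units gives
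\[
-\frac1{nL_a}\sum_sg(m_s)\Delta m_s\le-\frac{\|V^{(b)}-V^{(a)}\|^2}\tau+18p\eps\tau .
\]
By Taylor's theorem, $\ell(m_s+\Delta m_s)\le\ell(m_s)-g(m_s)\Delta m_s+\ell(m_s)(2p\tau)^2$. With $D:=R_b-R_a$, we get
\[
M_b-M\ge1-\frac{L_b}{L_a}\ge\frac{D^2}\tau-19p\eps\tau\ge\frac{D^2}\tau-\frac{\gamma^2\tau}{40}.
\]
Throughout the epoch, $M_t\ge0.99M$ and $R_t\le R_a+\sqrt{2p}\,\tau\le1.01R_a$, where we used $R_a\ge M/(2\sqrt p)$. So Lemma~\ref{l:norm} gives $D\ge0.8\gamma\tau$, and
\begin{equation}\label{e:progress}
M_b-M\ge\frac{15D^2}{16\tau}\ge\frac34\gamma D\ge\frac35\gamma^2\tau .
\end{equation}

\emph{The inductive step.}
Part (I1) at $b$ is immediate from \eqref{e:progress}. Part (I2) follows from
\[
(M_b/M)^2\ge\big(1+3D/(4R_a)\big)^2\ge R_b/R_a .
\]
For (I3), use $\tau\ge(b-a)\eta_a/2$ and $\Psi_a\eta_a\ge M^2$ to get
\[
\Psi_b-\Psi_a\ge\Psi_a(M_b-M)\ge\frac3{10}(b-a)M^2\gamma^2\ge\frac{b-a}{R^2}.
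\]
This completes the induction. For $a\le t<b$ we have $M_t\ge2$ and $\Psi_t\ge\Psi_b/2\ge(t-1)/(2R^2)$, which proves Theorem~\ref{t:upper}. \qed

\section{Proof of Theorem~\ref{t:lower}}\label{s:lower}

We first reduce to a model in which all hidden units share one weight vector. Next we design a smooth function on which gradient steps push one coordinate forward indefinitely. We then build this function into a training loss, and show that the push carries the weights uphill into a region that they cannot leave.

\subsection{Reduction to a Model with Shared Weights}
A \emph{shared model} has a parameter $\xi\in\R^D$, margins
\[
m_k(\xi)=\sum_{l=1}^3\varsigma_{kl}\,|\xi\cdot a_{kl}|\qquad\big(k\in[K],\ \ \varsigma_{kl}\in\{-1,1\},\ \ 0<\|a_{kl}\|\le1/4\big),
\]
and loss $\cL(\xi):=\frac1K\sum_k\ell(m_k(\xi))$. Its \emph{kinks} are the hyperplanes $\xi\cdot a_{kl}=0$. The following lemma is proved by symmetrization in Appendix~\ref{a:embed}.

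\begin{lemma}\label{l:embed}
Given a shared model, $p\ge6$ and $d\ge6D+1$, there is a training set in $\Sph^{d-1}\times\{-1,1\}$ made of $K$ groups of $768$ examples, and an affine map $\xi\mapsto\theta(\xi)$ with $\|\theta(\xi)\|\le4\|\xi\|+1$, such that the following hold at $\theta(\xi)$.
\begin{enumerate}[(i)]
\item Each example in group $k$ has margin $m_k(\xi)$. Each of its pre-activations is either $-1/p$ or a fixed nonzero multiple of some $\xi\cdot a_{kl}$, and the latter case occurs for twelve units.
\item The average over group $k$ of the gradient of the margin is $\frac1{12}\big(\theta(\nabla m_k(\xi))-\theta(0)\big)$.
\end{enumerate}
In particular, $L(\theta(\xi))=\cL(\xi)$, and a gradient step of size $\alpha$ from $\theta(\xi)$ leads to $\theta\big(\xi-\frac\alpha{12}\nabla\cL(\xi)\big)$.
\end{lemma}

\subsection{The Rotor and the Wheels}
From now on, $J$ and $B$ are integers, $J$ exceeds a large absolute constant, and $B\ge J^{10}$. We write $\poly(B)$ for a quantity that is at most $B^C$, where $C$ is absolute. In particular, $C$ does not depend on $J$.

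A \emph{state} consists of a \emph{height} $h$ in an interval $I\ni0$ and a vector $w=(w_0,\dots,w_J)\in\CC^{J+1}$. We call $w_0$ the rotor and $w_1,\dots,w_J$ the wheels. The step-size at height $h$ is described by a smooth function
\begin{equation}\label{e:eta}
\eta:I\to[B^{-J},B^{-1}]\qquad\text{with}\qquad|(\log\eta)'|,\ |(\log\eta)''|\le B^{-5}.
\end{equation}
Fix four smooth functions on $\R$:
\begin{itemize}
\item $\lambda$ takes values in $[0,1]$, equals $1$ on $(-\infty,-1]$, and equals $0$ on $[0,\infty)$;
\item $\capp$ is nondecreasing and $1$-Lipschitz, is the identity on $(-\infty,1]$, and is constant on $[2,\infty)$;
\item $\iota$ is $2\pi$-periodic and is the identity on $[-2,2]$;
\item $\bump$ equals $1$ on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$.
\end{itemize}
For $0\le j\le J$, define the following functions of $h$:
\[
r_j:=B^j\eta,\qquad\rho_j:=B^{\capp(\log_Br_j)},\qquad\lambda_j:=\lambda(\log_Br_j),\qquad\Theta_j(h):=\int_0^h\frac{d\sigma}{r_j(\sigma)},
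\]
and put $\lambda_{-1}:=1$. Wheel $j$ will have radius $\rho_j$. It drives wheel $j+1$ when $\lambda_j=1$, and it is attached directly to the height when $\lambda_j=0$. The definitions give the following properties.
\begin{enumerate}[({P}1)]
\item $\lambda_0=1$ and $\lambda_J=0$. If $\lambda_j<1$, then $r_j>1/B$ and all later $\lambda_{j'}$ vanish. Hence $\lambda_{j-1}\lambda_j=\lambda_j$.
\item If $\lambda_j>0$, then $\rho_j=r_j$ and $\rho_{j+1}=r_{j+1}$. Always $\rho_j\le\min\{r_j,B^2\}$ and $\rho_j\le\rho_{j+1}\le B\rho_j$.
\end{enumerate}

For $j\ge1$, write $w_j=\rho_j(1+q_j)e^{\ii\vartheta_j}$. Define the angles
\[
\chi_j:=\vartheta_j-\Theta_j,\qquad\psi_J:=\chi_J,\qquad\psi_j:=\vartheta_j-B\vartheta_{j+1}+(1-\lambda_j)B\,\iota(\chi_{j+1})\quad(1\le j<J),
\]
each reduced modulo $2\pi$ to $(-\pi,\pi]$. They are well defined because $B$ is an integer. Let $z:=w_0e^{-\ii B\vartheta_1}/\eta$ be the position of the rotor relative to the first wheel. Our smooth function is $U(h,w):=\sum_{j=0}^JU_j$, where $q_{J+1}:=0$ and
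\begin{align*}
U_0&:=\frac\eta2\,\bump(q_1)\sum_{k=0}^3\bump(|z-\ii^k|)\,|z-\ii^{k-1}|^2,\\
U_j&:=\frac{\rho_j}2\,\bump(q_j)\bump(q_{j+1})\big(\iota(\psi_j)^2+q_j^2\big)\qquad(1\le j\le J).
\end{align*}
When $z$ is near a vertex of the square $\{\ii^k\}$, the term $U_0$ pulls it towards the next vertex. A step of size $\eta$ lands there, and the situation repeats.

\begin{definition}
Let $\beta_0:=0$ and $\beta_j:=\lambda_{j-1}\beta_{j-1}+(J+1-j)B^{-3/4}$, so that $\beta_j\le J^2B^{-3/4}\le B^{-0.55}$. A state is \emph{running} if
\begin{enumerate}[({R}1)]
\item for some $k$, $|\mathrm{Re}(z\ii^{-k})-1|\le2/B$ and $|\mathrm{Im}(z\ii^{-k})|\le B^{-1/2}$;
\item $|q_j|\le2/B$ for all $j\in[J]$;
\item $|\psi_j-\lambda_{j-1}|\le\beta_j$ for all $j\in[J]$.
\end{enumerate}
\end{definition}

At every height there is a state where all of these inequalities are strict: set $q_j=0$, and choose $\vartheta_J,\dots,\vartheta_1,w_0$ in that order so that $\psi_j=\lambda_{j-1}$ and $z=1$. Every running state has $\|w\|\le B^3$.

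The next lemma is the heart of the construction. It says that running states push the height upward with a force close to $1$, and that approximate gradient steps keep them running.

\begin{lemma}\label{l:machine}
At a running state $(h,w)$, we have $\partial_hU=-1+O(B^{-0.4})$ and $\|\nabla_wU\|\le2$. Moreover, if $h^+\in I$,
\[
|h^+-h|\le2B^{-8}\eta(h)\qquad\text{and}\qquad\|w^+-w+\eta(h)\nabla_wU(h,w)\|\le\eta(h)/B,
\]
then $(h^+,w^+)$ is running.
\end{lemma}

\begin{proof}
\emph{Step 1: the derivatives.}
Near a running state, $U_0=\eta|z-\ii^{k-1}|^2/2$ and $U_j=\rho_j(\psi_j^2+q_j^2)/2$.

We claim that $\chi_j=\psi_j\in(-1.1,1.1)$ whenever $\lambda_j=0$. This is true for $j=J$. If $j<J$ and $\lambda_j=0$, then by downward induction $\iota(\chi_{j+1})=\chi_{j+1}$. Since $\Theta_j=B\Theta_{j+1}$, we get $\psi_j\equiv\chi_j-B\chi_{j+1}+B\chi_{j+1}$, which proves the claim.

By (P1), for each $j<J$ either $\lambda_j=1$ or $\iota$ is the identity near $\chi_{j+1}$. Therefore, for all $j\in[J]$,
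\begin{equation}\label{e:dpsi}
\frac{\partial\psi_j}{\partial\vartheta_j}=1,\qquad\frac{\partial\psi_j}{\partial\vartheta_{j+1}}=-\lambda_jB,\qquad\partial_h\psi_j=-\frac{1-\lambda_j}{r_j}+O(B^{-4}).
\end{equation}
Here and below, terms with index $J+1$ are absent. The dependence of $\rho_j$ on $h$ contributes $O(B^{-3})$ to $\partial_hU_j$, by \eqref{e:eta}. Using (R3), (P1) and (P2),
\[
\partial_hU=-\sum_{j=1}^J\frac{\rho_j}{r_j}(1-\lambda_j)\psi_j+O(JB^{-2})=-\sum_{j=1}^J(\lambda_{j-1}-\lambda_j)+O(JB^{-0.55})=-1+O(B^{-0.4}).
\]

Put $\psi_0:=\mathrm{Re}(z\ii^{-k})$ and $\delta_j:=\psi_j-\lambda_{j-1}$ for $0\le j\le J$. Since $\partial z/\partial\vartheta_1=-\ii Bz$, we have $\partial U_0/\partial\vartheta_1=-\rho_1\psi_0$. With \eqref{e:dpsi}, (P1) and (P2), this gives
\[
T_j:=\frac1{\rho_j}\frac{\partial U}{\partial\vartheta_j}=\psi_j-\lambda_{j-1}\psi_{j-1}=\delta_j-\lambda_{j-1}\delta_{j-1}\qquad(j\in[J]).
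\]
So $|T_j|\le2B^{-0.55}$, and
\[
\nabla_{w_0}U=e^{\ii B\vartheta_1}(z-\ii^{k-1}),\qquad\nabla_{w_j}U=e^{\ii\vartheta_j}\Big(q_j+\frac{\ii T_j}{1+q_j}\Big).
\]
The first vector has norm $\sqrt2+O(B^{-1/2})$ and the others have norm $O(B^{-0.55})$. Hence $\|\nabla_wU\|\le2$.

\emph{Step 2: the radii.}
Let $\eps_j:=\eta/\rho_j\le1/B$ for $j\in[J]$. Then $|h^+-h|\le2B^{-6}\eps_j$. At fixed $w$, the quantities $q_j,\psi_j,\lambda_{j-1},\beta_j$ have $h$-derivatives of size $O(B)$. So the change in height moves each of them by $O(\eps_jB^{-5})$.

For the change in $w$, there are $e_j$ with $|e_j|\le1/B$ such that
\[
w_j^+e^{-\ii\vartheta_j}/\rho_j=1+(1-\eps_j)q_j-\frac{\ii\eps_jT_j}{1+q_j}+\eps_je_j .
\]
Taking moduli gives $|q_j^+|\le(1-\eps_j)|q_j|+2\eps_j/B\le2/B$, which is (R2). Taking arguments gives
\begin{equation}\label{e:angle}
\vartheta_j^+-\vartheta_j=-\eps_j\big(T_j+O(1/B)\big).
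\end{equation}

\emph{Step 3: the angles.}
By (P2), $\lambda_jB\eps_{j+1}=\lambda_j\eps_j$. The first two identities in \eqref{e:dpsi} remain exact over the small changes \eqref{e:angle}, so
\begin{align*}
\delta_j^+&=\delta_j-\eps_j(T_j-\lambda_jT_{j+1})+O(\eps_j/B)\\
&=\big(1-\eps_j(1+\lambda_j^2)\big)\delta_j+\eps_j(\lambda_{j-1}\delta_{j-1}+\lambda_j\delta_{j+1})+O(\eps_j/B).
\end{align*}
All the coefficients are nonnegative, and $|\delta_0|\le2/B$. Hence
\begin{align*}
|\delta_j^+|&\le\beta_j-\eps_j(\beta_j-\lambda_{j-1}\beta_{j-1})+\eps_j\lambda_j(\beta_{j+1}-\lambda_j\beta_j)+O(\eps_j/B)\\
&\le\beta_j-\eps_jB^{-3/4}+O(\eps_j/B)\le\beta_j(h^+).
\end{align*}
This is (R3).

\emph{Step 4: the rotor.}
We have $w_0^+=\eta e^{\ii B\vartheta_1}(\ii^{k-1}+e_0)$ with $|e_0|\le1/B$. Thus
\[
z^+=\frac{\eta(h)}{\eta(h^+)}\,e^{-\ii B(\vartheta_1^+-\vartheta_1)}(\ii^{k-1}+e_0).
\]
Since $\eps_1=1/B$, equation \eqref{e:angle} shows that this rotation is by an angle $O(B^{-0.55})$. So $z^+\ii^{-(k-1)}$ has imaginary part $O(B^{-0.55})$, and its real part is within $1/B+O(B^{-1.1})$ of $1$. This is (R1).
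\end{proof}

\subsection{The Training Set}
The function $U$ has features at scales as small as $B^{-J}$. However, each $U_j$ involves only two adjacent scales and at most four real coordinates of $w$. For this reason polynomially many kinks suffice to approximate it. The next lemma is proved in Appendix~\ref{a:approx}.

\begin{lemma}\label{l:approx}
There are integers $P\ge1$ and $W\ge B^3$, both $\poly(B)$ and independent of $I$ and $\eta$, such that the following hold with $\Lambda:=B^3P$.
\begin{enumerate}[(i)]
\item $U$, $\partial_hU$, $\partial_h^2U$, $\nabla_wU$ and $\partial_h\nabla_wU$ are bounded by $P$ everywhere.
\item For each $\sigma\in I$ there is a function
\[
\widehat U_\sigma(w)=\sum_{l=1}^W\varsigma_{\sigma l}|a_{\sigma l}\cdot w+b_{\sigma l}|,\qquad\varsigma_{\sigma l}\in\{-1,1\},\quad0<B^3\|a_{\sigma l}\|+|b_{\sigma l}|\le1,
\]
whose value and gradient at $w$ are within $\Lambda^{-2}$ of those of $U(\sigma,\cdot)$ whenever $(h,w)$ is running and $|h-\sigma|\le1$.
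\end{enumerate}
\end{lemma}

Define, in this order,
\[
\mu:=\frac1{\Lambda^2W},\quad\mu_0:=\frac\mu W,\quad\kappa:=\frac{\mu_0}{B^3},\quad\tau:=\frac\kappa{\Lambda^2},\quad H:=\Big\lceil\frac{J\log B}{3\kappa}\Big\rceil,\quad\Gamma:=10\Lambda H .
\]
Let $I:=[-H-2,1]$, $\Sigma:=I\cap\tau\Z$ and $K:=W|\Sigma|+2$. All of these numbers and their reciprocals are $\poly(B)$, and none of them depends on $\eta$. Note that $H\ge1/\kappa\ge B^8$. We can now set
\[
\cE(h):=\frac WKe^{\kappa h},\qquad\eta(h):=\frac{Q\mu_0}{192\Gamma^2}\,\cE(h)\log^\nu\frac1{\cE(h)}.
\]
The quantity $\cE(h)$ will be the approximate loss at height $h$. On $I$ we have $B^{-J/3}/\poly(B)\le\cE\le\tau$. Assume that
\begin{equation}\label{e:Q}
B^{-J/3}\le Q\le1 .
\end{equation}
Then $B^{-J}\le\eta\le B^{-1}$, because $J$ is large. The first two derivatives of $\log\eta$ are at most $3\kappa$ in absolute value. So \eqref{e:eta} holds, and $U$ and $\widehat U_\sigma$ are defined.

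Our shared model has coordinates $(\zeta,h,w)$, where the extra coordinate $\zeta$ plays the role of the constant $1$. For $\sigma\in\Sigma$, let $A_\sigma:=\log(2/(\Lambda\tau))-\kappa\sigma+\Lambda\max\{\sigma,0\}\ge1$. The $K$ margins are
\begin{align*}
m_{\sigma l}&:=A_\sigma|\zeta|+\Lambda\big|h-\min\{\sigma,0\}\zeta\big|-\mu\varsigma_{\sigma l}|a_{\sigma l}\cdot w+b_{\sigma l}\zeta|\qquad(\sigma\in\Sigma,\ l\in[W]),\\
m_*&:=\frac\kappa2\big(|h+\zeta|+(H+1)|\zeta|-|h+(H+2)\zeta|\big),\\
m_\dagger&:=H|\zeta|+\tfrac12|h|+\tfrac12|h| .
\end{align*}
The margins $m_{\sigma l}$ switch on $\widehat U_\sigma$ when the height is near $\sigma$. The margin $m_*$ is the one that will be lost: if $\zeta>0$ and $h\ge-(H+2)\zeta$, it equals $\kappa\max\{0,-h-\zeta\}$. The margin $m_\dagger$ serves only to make the failure stable under perturbations.

In each margin, the norms of the three linear forms sum to at most $\Gamma$. We therefore obtain a shared model with $D=2J+4$ by setting
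\[
(\zeta,h,w)=\frac1{4\Gamma}\big(\Gamma^{-4}\xi_1,\ B^{-4}\xi_2,\ (\xi_3,\dots,\xi_D)\big).
\]
With $\tilde\alpha:=\alpha/(192\Gamma^2)$, the update of Lemma~\ref{l:embed} becomes
\begin{equation}\label{e:update}
\Delta\zeta=-\tilde\alpha\,\Gamma^{-8}\partial_\zeta\cL,\qquad\Delta h=-\tilde\alpha B^{-8}\partial_h\cL,\qquad\Delta w=-\tilde\alpha\nabla_w\cL .
\end{equation}

The next lemma, proved in Appendix~\ref{a:loss}, says that the loss is close to $\cE(h)$, which increases with the height, while its gradient follows that of $U$.

\begin{lemma}\label{l:loss}
If $(h,w)$ is running and $-H-1\le h<0$, then, at the point $(1,h,w)$,
\[
\cL=\cE(h)\big(1+O(B^{-3})\big),\qquad\nabla_{(h,w)}\cL=\mu_0\cE(h)\big(\nabla_{(h,w)}U+O(B^{-3})\big).
\]
\end{lemma}

\subsection{Analysis of the Climb}
Write $\bar h:=h/\zeta$ and $\bar w:=w/\zeta$. Let $\Xi$ be the set of parameters $\xi$ for which $|\zeta-1|<\Gamma^{-4}$, $-H-1<\bar h<-H$, and $(\bar h,\bar w)$ is running. This set has nonempty interior, and its points have norm $\poly(B)$.

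\begin{lemma}\label{l:climb}
Every $\xi\in\Xi$ has $\cL(\xi)\le B^{-J/3}/2$. Started there, the updates \eqref{e:update} with $\alpha=Q\log^\nu(1/\cL)$ reach a point with $\zeta\ge1/2$ and $h\ge0$ in finitely many steps. Up to and including that time, $\cL\le1/B$.
\end{lemma}

\begin{proof}
We show by induction that, until $\bar h\ge0$, the state $(\bar h,\bar w)$ stays running, $\bar h$ increases, and
\[
|\zeta-1|\le\Gamma^{-4}+\Gamma^{-5}(\bar h+H+1)\le2\Gamma^{-4}.
\]
Suppose this holds at the current point and $\bar h<0$. The margins are positively homogeneous, so they have the same gradients at $(\zeta,h,w)$ as at $(1,\bar h,\bar w)$. Their values at $(1,\bar h,\bar w)$ are at most $\Gamma^2$ in absolute value, so their values at the two points differ by $O(\Gamma^{-2})$. Their $(h,w)$-gradients have norm at most $2\Lambda$, and $\Lambda\Gamma^{-2}\le\kappa$. Hence the estimates of Lemma~\ref{l:loss} hold at $(\zeta,h,w)$, with the right-hand sides evaluated at $(\bar h,\bar w)$.

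In particular, $\tilde\alpha\mu_0\cE(\bar h)=\eta\cdot(1+O(B^{-3}))$, where $\eta=\eta(\bar h)$. By \eqref{e:update}, Lemma~\ref{l:machine} and $|\partial_\zeta\cL|\le\Gamma\cL$,
\[
\Delta w=-\eta\big(\nabla_wU+O(B^{-3})\big),\qquad\Delta h=B^{-8}\eta\big(1+O(B^{-0.4})\big),\qquad|\Delta\zeta|\le\eta\Gamma^{-6}.
\]
Now $\Delta\bar h=(\Delta h-\bar h\Delta\zeta)/(\zeta+\Delta\zeta)$, and likewise for $\bar w$, while $|\bar h|,\|\bar w\|\le\Gamma$. So $\Delta\bar h$ and $\Delta\bar w$ obey the same estimates as $\Delta h$ and $\Delta w$. By Lemma~\ref{l:machine}, the next state is running. Also $\Delta\bar h\ge B^{-8}\eta/2$, so $|\Delta\zeta|\le\Gamma^{-5}\Delta\bar h$. This completes the induction.

Since $\eta\ge B^{-J}$, the height reaches $0$ in finitely many steps. Before then, $\cL\le2\cE(\bar h)\le2\tau e^{\kappa\bar h}$. At the start this is at most $B^{-J/3}/2$. The margins are $1$-Lipschitz in $\xi$, so the last step changes each of them by at most $\alpha\cL/12\le1$. Thus $\cL\le6\tau\le1/B$ after it.
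\end{proof}

Once the height is positive, it stays positive.

\begin{lemma}\label{l:trap}
On the region $\{\zeta>0,\ h>0\}$, $m_*$ is identically zero. From any point of this region, an update \eqref{e:update} with any $\alpha\ge0$ satisfies
\[
\Delta\zeta\ge0,\qquad\Delta h\ge\frac{\tilde\alpha\,g(m_\dagger)}{B^8K},\qquad\Delta m_{\sigma l}\ge3\Delta h,\qquad0\le\Delta m_\dagger\le2\Delta h .
\]
\end{lemma}

\begin{proof}
The first claim is immediate. Let $S:=(\tilde\alpha/K)\sum_{\sigma,l}g(m_{\sigma l})$ and $S_\dagger:=(\tilde\alpha/K)g(m_\dagger)$. In this region $\partial_hm_{\sigma l}=\Lambda$, $\partial_hm_\dagger=1$, and the $\zeta$-derivative of every margin lies in $[0,\Gamma]$. Hence
\[
\Delta h=B^{-8}(\Lambda S+S_\dagger),\qquad0\le\Delta\zeta\le\Gamma^{-7}(S+S_\dagger),\qquad\|\Delta w\|\le\mu S .
\]
It follows that $\Delta m_{\sigma l}\ge(A_\sigma-\mu)\Delta\zeta+\Lambda\Delta h-\mu^2S\ge3\Delta h$ and $\Delta m_\dagger=H\Delta\zeta+\Delta h\le2\Delta h$.
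\end{proof}

\subsection{The Proof}
Lemmas~\ref{l:climb} and~\ref{l:trap} describe trajectories that lie in the image of $\theta(\cdot)$. We pick one that avoids all kinks, and show that all nearby trajectories of the full network fail as well.

\emph{Step 1: a trajectory that avoids the kinks.}
Consider the open set of $\xi$ that lie on no kink and have $\cL(\xi)<1$. There the update map is smooth. Viewing $\alpha$ as a function of $\cL$, its Jacobian is
\[
I-\tfrac1{12}\big(\alpha\nabla^2\cL+\alpha'\,\nabla\cL\,\nabla\cL^\top\big).
\]
We have $\|\nabla\cL\|\le\cL$, $\|\nabla^2\cL\|_{op}\le\cL$, $\alpha\cL\le1$ and $|\alpha'|\cL^2\le1$, so the Jacobian is invertible. Therefore preimages of null sets are null, and almost every trajectory avoids the kinks for as long as $\cL<1$.

Fix such a trajectory $\xi^{(t)}$ starting in $\Xi$. By Lemma~\ref{l:climb}, and since $h=0$ is a kink, it has $h>0$ and $\zeta\ge1/2$ at some time $t_0$. By Lemma~\ref{l:trap}, no margin decreases after $t_0$. So $\cL\le1/B$ forever, and no kink is ever hit. Moreover $h_t\to\infty$. Otherwise $m_\dagger$ would stay bounded, and, since $\alpha_t\ge Q$, $\Delta h$ would be bounded below.

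\emph{Step 2: the wheels have a summable effect.}
In this step and the next, $C$ denotes constants that may depend on the training set, on $p$, and on $\xi^{(t_0)}$, but not on $t$ or $T$. Consider any continuation from $\xi^{(t_0)}$ whose step-sizes lie in $[0,\log^2(4K)]$. The original trajectory is one, because $m_*=0$ gives $\cL\ge(\log2)/K$. By Lemma~\ref{l:trap}, for $t\ge t_0$,
\[
m_{\sigma l}\ge3h_t-C,\qquad m_\dagger\le2h_t+C,\qquad\alpha_t\le Ce^{2h_t}(h_{t+1}-h_t).
\]
Since also $h_{t+1}-h_t\le C$, for all $T'\ge T\ge t_0$,
\begin{equation}\label{e:sum}
\sum_{t=T}^{T'}\alpha_te^{-3h_t}\le C\sum_{t=T}^{T'}e^{-h_t}(h_{t+1}-h_t)\le Ce^{-h_T}.
\end{equation}

Call the examples in the groups of $m_*$ and $m_\dagger$ \emph{special}. Along these continuations, $h$ and $\zeta$ are positive and nondecreasing. By Lemma~\ref{l:embed}(i), the pre-activations of the special examples therefore have fixed signs and are uniformly bounded away from zero. Choose $r>0$ such that changing $\theta$ by at most $r$ preserves these signs and changes every margin by at most $1/2$. Let $L^0$ be the contribution of the special examples to $L$, with their activation pattern frozen. It is convex, and $\|\nabla^2L^0\|_{op}\le24L^0$, because at most twelve units are active on each example.

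\emph{Step 3: nearby trajectories stay nearby.}
Fix a large $T\ge t_0$. No pre-activation vanishes at any $\theta(\xi^{(t)})$, so the $T$th iterate of \eqref{e:gd} is continuous in $\theta^{(1)}$ at $\theta(\xi^{(1)})$. Thus $\|\theta^{(T)}-\theta(\xi^{(T)})\|\le r/2$ for all $\theta^{(1)}$ in an open neighborhood of $\theta(\xi^{(1)})$.

Fix such a $\theta^{(1)}$. From time $T$ on, redefine $\xi^{(t)}$ by using the step-sizes of the trajectory $\theta^{(t)}$. We show by induction that $d_t:=\|\theta^{(t)}-\theta(\xi^{(t)})\|\le r$ for all $t\ge T$.

If $d_t\le r$, then $1/(4K)\le L_t\le2/B$. So $\alpha_t\le\log^2(4K)$, as Step~2 requires. On the segment between the two points, $\alpha_t\|\nabla^2L^0\|_{op}\le48\alpha_tL_t\le1$. A gradient step on the convex function $L^0$ therefore does not increase their distance. At both points, the rest of the gradient has norm at most $Ce^{-3h_t}$. Hence $d_{t+1}\le d_t+C\alpha_te^{-3h_t}$. By \eqref{e:sum}, $d_{t+1}\le r/2+Ce^{-h_T}$. This is at most $r$ if $T$ was chosen large enough, since $h_T\to\infty$.

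For all $t\ge T$, then, the special examples have the frozen activation pattern at $\theta^{(t)}$. With that pattern, the sum of the margins in the group of $m_*$ is a linear function of $\theta$. Its gradient is zero, by Lemmas~\ref{l:embed}(ii) and~\ref{l:trap}. So this sum is zero at $\theta^{(t)}$, and one of the margins is nonpositive.

\emph{Step 4: choosing $J$ and $B$.}
There is an absolute constant $C'$ such that the number of examples $768K$ and the norm $\|\theta(\xi^{(1)})\|$ are both less than $B^{C'}$. Given $d$ and $n$, let
\[
J:=\lfloor(d-25)/12\rfloor,\qquad B:=\lfloor n^{1/C'}\rfloor,\qquad c_0:=1/(144C').
\]
Then $6D+1=12J+25\le d$. If $C_2$ is large enough, then $J$ is large, $B\ge J^{10}$, $J\ge d/24$ and $B\ge n^{1/(2C')}$. Hence $B^{-J/3}\le n^{-c_0d}$, and \eqref{e:Q} holds. After shrinking the neighborhood, Lemma~\ref{l:climb} gives Part~(a). Step~3 gives Part~(b). \qed

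\section{Additional Related Work}\label{s:related}

For gradient flow on homogeneous networks, Ji and Telgarsky \cite{JT20a} strengthened the results of \cite{LL20} to convergence in direction. Analyses in the kernel regime, such as \cite{JT20b}, handle gradient descent with ReLUs, but the width that they require grows as the target loss shrinks. Convergence to zero loss with ReLUs at a fixed width is known for special data, including nearly orthogonal inputs \cite{KCG23} and a three-point problem \cite{NYMS26}.

With vanishing step-sizes, bounded subgradient sequences on tame functions approach the critical set \cite{DDKL20}. They can oscillate on more general Lipschitz functions \cite{RZ22}. On convex polyhedral functions, the objective can rise by a multiple of the step-size that is linear in the dimension \cite{BCCP26}. In our example, the rise in $\log L$ exceeds the length of the first step by a factor of $n^{\Omega(d)}$. Kong and Tao \cite{KT20} showed that structure finer than the step-size can make gradient descent behave like a random process. We use such structure to produce directed motion.

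Several of our tools have earlier sources. Coupling each coordinate to the next, so that a valley winds exponentially many times, is the idea behind Nesterov's Chebyshev--Rosenbrock functions \cite{GO12}. There it makes descent slow, whereas we drive the chain from its fast end in order to go uphill. The comparison of quadratic forms through determinants in Lemma~\ref{l:descent} is familiar from linear bandits \cite{APS11}. Approximating a function and its derivatives by ridge functions through Fourier analysis is classical \cite{HSW90,Bar93}.

\section{Discussion}\label{s:discussion}

Smoothing the ReLU changes the worst-case behavior of gradient descent: the loss from which convergence is guaranteed moves from $n^{-\Theta(d)}$ to $n^{-\Theta(1)}$. For the same reason, guarantees for the late phase of gradient flow on ReLU networks do not carry over to gradient descent unless the data are restricted, or the product of the step-size and the loss is exponentially small in the dimension.

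Theorem~\ref{t:lower} is a worst-case statement. The training set is tailored to $Q$ and $\nu$, and the constants are far too large for a simulation. The bad initial parameters have positive probability under any nondegenerate Gaussian, but we do not claim that they are typical. It would be useful to find conditions on the data, or a natural form of noise, that restore a polynomial threshold.

Our two bounds match when $d$ is at most a small power of $n$. For larger $d$, they place the threshold between $\exp(-O(n\log n))$ and $\exp(-n^{\Omega(1)})$. We also do not know whether the dependence on $R$ in the hypothesis of Theorem~\ref{t:upper} can be removed.

Finally, the exponent in Theorem~\ref{t:upper} is independent of the width because the hidden units decouple over short epochs. In a deep network they do not, and the exponent might then grow with the number of parameters.

\appendix

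\section{Proof of Lemma~\ref{l:embed}}\label{a:embed}

Use six blocks of $D$ input coordinates, indexed by $(l,u)\in\Z_3\times\{-1,1\}$, and one padding coordinate. Any other input coordinates are zero.

For each block $(l,u)$ and each $o\in\{-1,1\}$, there is a hidden unit with output weight $u$. In $\theta(\xi)$, its bias is zero and its weight vector is $o\xi$ in block $(l,u)$ and zero elsewhere. This uses six units of each sign. All other units have zero weights and bias $-1/p$, so they are inactive and have zero gradient. The bound on $\|\theta(\xi)\|$ follows.

Group $k$ has one example for each shift $j\in\Z_3$, label $y\in\{-1,1\}$ and sign vector $\omega\in\{-1,1\}^7$, which makes $768$ examples. Block $(l,u)$ of its input is
\[
\omega_{lu}\,\frac{3+yu\varsigma_{k,l+j}}2\,a_{k,l+j}.
\]
The middle factor is $1$ or $2$. The blocks have total squared norm $5\sum_l\|a_{kl}\|^2<1$. The padding coordinate has sign $\omega_0$ and brings the norm to $1$.

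Since $\phi(z)+\phi(-z)=|z|$, the margin of this example is
\[
\sum_{l,u}yu\,\frac{3+yu\varsigma_{k,l+j}}2\,|\xi\cdot a_{k,l+j}|=m_k(\xi).
\]
This proves (i).

For (ii), fix a unit $(l,u,o)$ and write $a=a_{k,l+j}$ and $\varsigma=\varsigma_{k,l+j}$. The gradient of the margin with respect to its weights and bias is $yu\,\phi'(o\,\omega_{lu}\,\xi\cdot a)\,(x,1)$. The factor $\phi'(\cdot)$ depends neither on $y$ nor on the other entries of $\omega$. So averaging over $y$ cancels the bias component, and averaging over those entries cancels all weight components outside block $(l,u)$.

Inside that block, we use $\phi'(z)-\phi'(-z)=\sgn(z)$, which also holds at $z=0$. Averaging over $\omega_{lu}$ and $y$ gives $o\varsigma\sgn(\xi\cdot a)\,a/4$. Averaging over $j$ gives $o\nabla m_k(\xi)/12$. \qed

\section{Proof of Lemma~\ref{l:approx}}\label{a:approx}

For each $j$ we can write
\[
U_j(h,w)=\rho_j(h)\,f_j\big(h,(w_j,w_{j+1})/\rho_j(h)\big),
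\]
omitting $w_{J+1}$. By (P2), $f_j(h,\cdot)$ is supported in the ball of radius $3B$ in $\R^4$ or $\R^2$. It is smooth, because the bump functions vanish near the points where an angle is undefined. Its derivatives of any fixed order are $\poly(B)$.

The function $f_j$ depends on $h$ only through $\lambda_j$, the ratio $\rho_{j+1}/\rho_j\in[1,B]$, and at most one phase. For $1\le j<J$ that phase is $\Theta_{j+1}$, and it enters only where $\lambda_j<1$, so that $r_{j+1}>1$. For $j=J$ it is $\Theta_J$, and $r_J\ge1$. In both cases its first two derivatives are at most $1$ in absolute value. Together with \eqref{e:eta} and $\rho_j\le B^2$, this proves (i).

For (ii), extend $f_j(\sigma,\cdot)$ periodically, with period $12B$ in each coordinate. Integrating by parts, its Fourier coefficient at the integer frequency $k$ is at most $\poly(B)(1+\|k\|)^{-8}$. So a sum of $\poly(B)$ sinusoids approximates it, and its gradient, to within $B^{-3}\Lambda^{-2}/2$.

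Each sinusoid is a function of one linear form $a\cdot x$, with $\|a\|=1$, whose first two derivatives are $\poly(B)$. Interpolate it linearly on a grid of spacing $1/\poly(B)$ in $[-4B,4B]$. The interpolant is a linear combination of the functions $|a\cdot x-t|$, for grid points $t$, and of the constant $|0\cdot x+1|$. At an interior grid point, the convention $\sgn(0)=0$ returns the average of the two one-sided slopes.

We obtain $\poly(B)$ terms of the form $\pm|a\cdot x+b|$, with coefficients of size $\poly(B)$, whose sum matches $f_j(\sigma,\cdot)$ in value and gradient to within $B^{-3}\Lambda^{-2}$ on the ball of radius $3B$. If $(h,w)$ is running and $|h-\sigma|\le1$, then $(w_j,w_{j+1})/\rho_j(\sigma)$ lies in that ball. Undoing the scaling replaces $b$ by $\rho_j(\sigma)b$. It multiplies the error in value by at most $B^2$ and leaves the error in the gradient unchanged.

Now sum over the $J+1\le B$ values of $j$ and discard zero terms. Splitting terms into equal smaller ones gives the bound on the coefficients, and makes the number of terms exactly $W$. None of the bounds used depends on $\sigma$, $I$ or $\eta$. \qed

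\section{Proof of Lemma~\ref{l:loss}}\label{a:loss}

Throughout, $\zeta=1$ and gradients are taken in $(h,w)$. Define
\[
G(x):=\frac\Lambda2e^{-\Lambda|x|},\qquad Y_\sigma(w):=\frac1W\sum_{l=1}^W\exp\big(\mu\varsigma_{\sigma l}|a_{\sigma l}\cdot w+b_{\sigma l}|\big).
\]
For $h<0$, the definition of $A_\sigma$ gives
\[
Z(h,w):=\frac1W\sum_{\sigma,l}e^{-m_{\sigma l}}=\tau\sum_{\sigma\in\Sigma}G(h-\sigma)\,e^{\kappa\sigma}\,Y_\sigma(w).
\]
We first show that
\begin{equation}\label{e:Z}
Z=e^{\kappa h}\big(1+O(B^{-3})\big),\qquad\nabla Z=e^{\kappa h}\big(\mu_0\nabla U+O(\kappa)\big).
\end{equation}
Call an error \emph{negligible} if it is $O(\kappa e^{\kappa h})$.

\emph{Distant terms.}
Since $\|w\|\le B^3$, we have $|a_{\sigma l}\cdot w+b_{\sigma l}|\le1$ for all $\sigma$ and $l$. So $Y_\sigma$ and its gradient are $O(1)$. The terms with $|\sigma-h|>1$ contribute $O(\Lambda^2e^{-\Lambda/2}e^{\kappa h})$ to $Z$ and to $\nabla Z$. This is negligible, because $\Lambda\ge B^3$ and $1/\kappa$ is $\poly(B)$.

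\emph{Nearby terms.}
We have $Y_\sigma=1+\mu_0\widehat U_\sigma+O(\mu^2)$, both in value and in gradient, and $\mu^2=\mu_0\Lambda^{-2}$. By Lemma~\ref{l:approx}(ii), for $|\sigma-h|\le1$ we may replace $e^{\kappa\sigma}Y_\sigma(w)$ by
\[
F(\sigma,w):=e^{\kappa\sigma}\big(1+\mu_0U(\sigma,w)\big).
\]
Since $|G'|\le\Lambda G$ and $\tau\sum_\sigma G(h-\sigma)=O(1)$, the resulting errors in $Z$ and $\nabla Z$ are $O(\mu_0\Lambda^{-1}e^{\kappa h})$. This is negligible.

\emph{From sums to integrals.}
The three remaining sums, for $Z$, $\partial_hZ$ and $\nabla_wZ$, are Riemann sums over $[h-1,h+1]\subset I$ of $G(h-\sigma)F$, $G'(h-\sigma)F$ and $G(h-\sigma)\nabla_wF$. These functions of $\sigma$ have supremum and total variation $O(\Lambda^2e^{\kappa h})$. Since $\tau\Lambda^2=\kappa$, we may pass to the integrals with negligible error.

Integration by parts turns the second integral into $\int G(h-\sigma)\,\partial_\sigma F\,d\sigma$, up to negligible boundary terms. By Lemma~\ref{l:approx}(i), each of $F$, $\partial_\sigma F$ and $\nabla_wF$ is $O(\mu_0Pe^{\kappa h})$-Lipschitz in $\sigma$ on this interval. The kernel $G$ is a probability density with first absolute moment $1/\Lambda$, and $\mu_0P/\Lambda=\kappa$. So, up to negligible errors, the three integrals equal $F$, $\partial_\sigma F$ and $\nabla_wF$ at $\sigma=h$. As $\mu_0P\le B^{-3}$, this proves \eqref{e:Z}.

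\emph{From $Z$ to $\cL$.}
Each $e^{-m_{\sigma l}}$ is $O(\Lambda\tau)$. Hence $\ell(m_{\sigma l})$ and $g(m_{\sigma l})$ both equal $e^{-m_{\sigma l}}(1+O(\Lambda\tau))$. Since $\|\nabla m_{\sigma l}\|\le2\Lambda$, replacing the exponential by the logistic loss changes $Z$ and $\nabla Z$ negligibly.

Finally, $e^{-m_*}\le e^{\kappa(h+1)}$, $\|\nabla m_*\|\le\kappa$, $e^{-m_\dagger}\le e^{-H}\le\kappa e^{\kappa h}$ and $\|\nabla m_\dagger\|\le1$. So these two margins add $O(e^{\kappa h}/W)$ to $K\cL/W$, and a negligible amount to its gradient. The lemma follows, since $W\ge B^3$ and $\kappa=\mu_0B^{-3}$. \qed

\end{document}
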